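# Fundamental Limits of Reinforcement Learning When Exogenous Drift Reacts to Endogenous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernstein-based regret bounds for drifting Markov decision processes (MDPs) contain the numbers $\Gamma(s,a)$ of possible successors of the state-action pairs. We ask whether these numbers belong to the problem or only to the analysis. For communicating MDPs with revealed rewards, unknown transitions and slow drift, we determine the minimax regret up to logarithmic factors, for every profile $\Gamma(\cdot,\cdot)\ge3$ and all variation budgets $V_r,V_p$. The profile is irrelevant if the drift is fixed in advance, but it matters if the drift may react to the observed transitions. A common branching number $\Gamma$ then adds

$$\min\big\{\sqrt{DSAV_rT},\ \sqrt{D\Gamma SAT}+(D^2\Gamma SAV_p)^{1/3}T^{2/3}\big\}$$

to the regret, where $D,S,A,T$ are the diameter, the numbers of states and actions, and the horizon. For uneven profiles, $\sum_{s,a}\Gamma(s,a)$ is not the right measure: $K$ pairs with $\Gamma>K$ successors enter the $T^{2/3}$ term as $K^{7/12}\Gamma^{1/12}$.

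## I. Introduction

Online reinforcement learning (RL) is used in scheduling and congestion control, where the agent often knows its current objective but not the channel. Following Li [1], we call the randomness of transitions *endogenous* uncertainty and the drift of the MDP *exogenous* uncertainty. The two need not be independent. Users who have just lost packets may change their demands, so the next objective can depend on the samples from which the channel was estimated.

For time-homogeneous MDPs, Jaksch *et al.* [2] proved an upper bound $\tilde O(DS\sqrt{AT})$ and a lower bound $\Omega(\sqrt{DSAT})$. Fruit *et al.* [3] obtained $\tilde O(\sqrt{DT\sum_{s,a}\Gamma(s,a)})$ with Bernstein confidence sets. Later algorithms removed $\Gamma$ from the leading term [4], [5].

For drifting MDPs with $V=V_r+V_p$, Ortner *et al.* [6] obtained $\tilde O(DS\sqrt A\,V^{1/3}T^{2/3})$, and [7], [8] treated unknown budgets. The bound stated in [1] for VB-UCRL is $\tilde O(D\sqrt{\Gamma SA}\,V^{1/3}T^{2/3})$. The lower bound $\Omega((D^2SAV)^{1/3}T^{2/3})$ of Mao *et al.* [9] contains no $\Gamma$. This raises our question: *does drift make the branching numbers part of the fundamental limit, and if so, in what form?*

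The closest result we know is due to Wu *et al.* [10]. Building on the reward-free lower bound of [11], they show that adversarial revealed rewards can cost an extra $\sqrt S$ in episodic MDPs. Their kernel is fixed and unrestricted, and their rewards have no variation budget. No such factor arises for rewards chosen in advance in task-agnostic exploration [12] or in static regret [13].

Our contributions are as follows.

- We determine the minimax regret under both oblivious and reactive drift (Theorem 3). Under reactive drift, the cost of a pair depends on its branching number and on the *rank* of that number in the profile.
- We give a rank-aware algorithm, RA-UCRL, that attains this rate. Pairs with many successors keep their data across restarts, and a chaining estimator caps the cost of reactivity in terms of $V_r$.
- We construct a reactive environment that repeatedly creates a good action without revealing which action it is. This gives the matching lower bound.

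Section II collects preliminaries. Section III states the problem and the algorithm, Section IV proves the bounds, and Section V discusses them. Section VI concludes, and the supporting lemmas are in the Appendix.

## II. Preliminaries

### A. Fundamentals of MDPs

We write $x=(s,a)$ for a pair. For a law $p$ and a function $f$ on states, $pf$ is the mean, $\mathbb V_p(f)$ the variance, and $sp(f)=\max f-\min f$. The symbol $\lesssim$ hides absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\ln(DSAT)$. Since $\mathbb V_p(f)=\min_c p(f-c)^2$,

$$|\mathbb V_p(f)-\mathbb V_{p'}(f)|\le sp(f)^2\|p-p'\|_1. \tag{1}$$

For an MDP $M=(r,p)$ with rewards in $[0,1]$, put $\mathcal B_Mh(x)=r(x)+p(x)h-h(s)$.

**Proposition 1** ([14], [15]). *If $M$ has diameter at most $D$ and optimal gain $g(M)$, there is a bias $h^*\in[0,D]^S$ with $\max_a\mathcal B_Mh^*(s,a)=g(M)$ for all $s$.*

By telescoping, $g(M)=\min_{h\in[0,D]^S}\max_x\mathcal B_Mh(x)$, and the optimal $j$-step reward is within $D$ of $jg(M)$. Two such MDPs therefore satisfy

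$$|g(M)-g(M')|\le\|r-r'\|_\infty+D\max_x\|p(x)-p'(x)\|_1. \tag{2}$$

### B. Useful Martingale Inequalities

**Proposition 2** (Freedman's inequality, as stated in [3]). *Let $(Y_i)$ be martingale differences with $|Y_i|\le H$ and conditional variances $v_i$. With probability at least $1-\delta$, for all $n$,*

$$\Big|\sum_{i\le n}Y_i\Big|\le2\sqrt{\ln(4n/\delta)\textstyle\sum_{i\le n}v_i}+4H\ln(4n/\delta).$$

The next statement is the usual total-variance argument.

**Proposition 3.** *Let $s_{t+1}\sim p_t(x_t)$. Suppose that $f_t\in[0,H]^S$ and the event $\{t\in\mathcal T\}$ are determined before $s_{t+1}$ is drawn, and that $\mathcal T$ is a union of at most $m$ intervals on each of which $f_t$ is constant. Put $d_t=p_t(x_t)f_t-f_t(s_t)$. Then*

$$\mathbb E\sum_{\mathcal T}d_t\le Hm,\qquad \mathbb E\sum_{\mathcal T}\mathbb V_{p_t(x_t)}(f_t)\le H^2m+2H\,\mathbb E\sum_{\mathcal T}(-d_t)_+.$$

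*Proof.* Replace $p_t(x_t)f_t$ by $f_t(s_{t+1})$ and telescope. For the second claim, apply the first to $f_t^2$ and use $f_t(s_t)^2-(p_t(x_t)f_t)^2\le2H(-d_t)_+$. ∎

## III. Problem Formulation and RA-UCRL Solution

### A. Problem Formulation

At step $t\le T$ the environment selects $M_t=(r_t,p_t)$. The agent sees $s_t$ and the function $r_t$, but not $p_t$. It plays $a_t$, earns $r_t(x_t)$, and moves to $s_{t+1}\sim p_t(x_t)$. Revealing $r_t$ isolates the cost of learning the transitions. Section V returns to the sampled rewards of [1].

Every $M_t$ has diameter at most $D$, and $|\mathrm{supp}\,p_t(x)|\le\Gamma(x)\le S$. The supports are unknown and may move. On every trajectory,

$$\sum_{t<T}\|r_{t+1}-r_t\|_\infty\le V_r\le T,\qquad\sum_{t<T}\max_x\|p_{t+1}(x)-p_t(x)\|_1\le V_p\le2T.$$

The agent knows $T,D,\Gamma(\cdot),V_r,V_p$. The environment is *oblivious* if $(M_t)$ is fixed in advance, and *reactive* if $M_t$ may be a randomized function of the past. The regret is

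$$\Delta=v^{*,T}(s_1)-\sum_{t\le T}r_t(x_t),$$

where $v^{*,T}$ is the optimal $T$-step value of the realized sequence $(M_t)$, held fixed. Let $\mathcal R^{\rm obl}$ and $\mathcal R^{\rm rea}$ be the minimax values of $\mathbb E\Delta$ over the two classes.

Order the pairs so that their branching numbers are $\Gamma_1\ge\dots\ge\Gamma_{SA}$. The index $k$ is the *rank* of the pair. Define

$$\lambda_k=\min\{\Gamma_k,\ k^{1/2}\Gamma_k^{1/2}\},\qquad\mu_k=\min\{\Gamma_k,\ k^{3/4}\Gamma_k^{1/4}\}\le\lambda_k,$$

$$R_0=\sqrt{DT(SA+V_r)}+(D^2SAV_p)^{1/3}T^{2/3},$$

$$R_k=\min\Big\{\sqrt{DkV_rT},\ \sqrt{Dk\lambda_kT}+(D^2k\mu_kV_p)^{1/3}T^{2/3}\Big\}\quad(k\ge1).$$

We will show that the oblivious rate is $R_0$ and the reactive rate is $\max_{k\ge0}R_k$.

### B. Rank-Aware Upper Confidence Reinforcement Learning (RA-UCRL)

The algorithm estimates $p_t(x)\bar h$ accurately for one reference function $\bar h$, and uses a crude Bernstein bound only for $h-\bar h$. This decomposition is borrowed from [16]. The warm-up follows [17], and the span-constrained planning follows [15].

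Let $L$ be a large constant multiple of $\ln(DSAT)$, and let $C_0,C_1,C_2$ be large constants chosen in that order. Let $J=2^{\ell_*}\in[S^2A,2S^2A)$ and $n_0=\lceil C_0SLD^2J^2\rceil$. Given an integer $1\le N\le T$, cut time into $N$ *epochs* of length at most $W=\lceil T/N\rceil$, and put

$$G_k=\min\{N+V_r,\ \lambda_k+N\mu_k\},\qquad G=\sum_kG_k,\qquad B_k=\frac{\sqrt{DTG_k/k}}{NJ}.$$

Note that $N\le G\le2NJ$. Let $\kappa_k$ be the largest power of two not exceeding $\max\{1,(\Gamma_k/k)^{1/4}\}$. The *eras* of the pair of rank $k$ are the consecutive runs of $\kappa_k$ epochs.

**Warm-up.** Each epoch starts with a warm-up. A pair is *known* once it has $n_0$ samples in the epoch, and $\tilde p(x)$ is the empirical law of these samples. At a state with an unknown action, play such an action. At the other states, follow a policy $\pi$ for which some $h\in[0,D]^S$ satisfies $\tilde p(s,\pi(s))h\ge h(s)+1/2$ at all of those states. Recompute $(\pi,h)$ only when a pair becomes known, and act arbitrarily if no solution exists. The warm-up ends when all pairs are known.

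**References.** Halve the rest of the epoch repeatedly, obtaining $2^\ell$ *blocks* at level $\ell=0,\dots,\ell_*$. Blocks of level $\ell_*$ are called *phases*. At the first step $\tau$ of each phase, compute a minimizer of $\max_x\mathcal B_{(r_\tau,\tilde p)}h(x)$ over $h\in[0,D]^S$.

Let $\bar h^\ell$ be the minimizer computed when the current level-$\ell$ block began. Put $\bar h^{-1}=0$, $\bar h=\bar h^{\ell_*}$ and $f^\ell=\bar h^\ell-\bar h^{\ell-1}$.

**Estimates.** For a pair $x$ of rank $k$, let $n$, $n'$ and $\nu_\ell$ count its samples so far in the current epoch, era and level-$\ell$ block, and let $\nu=\nu_{\ell_*}$. Let $\hat p(x)$ and $\hat p_\ell(x)$ be the empirical laws in the epoch and in the block. Empty averages are $0$, and zero counts in denominators are read as $1$. Define

$$\sigma_x(f)=\sqrt{\mathbb V_{\tilde p(x)}(f)}+\sqrt{D/J},\qquad\bar\sigma=\sigma_x(\bar h)+\sqrt D,\qquad\beta_x(f)=C_1\sigma_x(f)\sqrt{\Gamma_kL/n}.$$

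The function $\sigma_x$ is subadditive. Each pair has an estimate $y(x)$ of $p_t(x)\bar h$ and a width $b(x)$, given by the first applicable rule.

1. *Chained pairs*, with $G_k=N+V_r$:
$$y=\sum_\ell\hat p_\ell f^\ell,\qquad b=\sum_\ell\Big(\sigma_x(f^\ell)\sqrt{L/\nu_\ell}+DL/\nu_\ell\Big).$$
2. *Plug-in pairs*, with $\Gamma_k\le k$: $y=\hat p\bar h$ and $b=\bar\sigma\sqrt{\lambda_kL/n'}$. Here $\lambda_k=\Gamma_k$ and $n'=n$.
3. *Forecast pairs*: average the forecasts of Algorithm 2 made so far in the phase, and let $y$ be the projection of this average onto $[\hat p\bar h-\beta_x(\bar h),\,\hat p\bar h+\beta_x(\bar h)]$. Put $b=\bar\sigma\sqrt{\lambda_kL/n'}+(D+B_k)/\nu$.

The optimistic value is

$$U(x,h)=y(x)+\hat p(x)(h-\bar h)+C_2\big(b(x)+\beta_x(h-\bar h)\big).$$

> **Algorithm 1 (RA-UCRL).** In each epoch, run the warm-up and then proceed in *episodes*.
>
> 1. At the first step $\tau$ of an episode, choose a deterministic policy $\pi$ and $h\in[0,2D]^S$ maximizing $\hat g=\min_s\{r_\tau(s,\pi(s))+U((s,\pi(s)),h)-h(s)\}$.
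> 2. Follow $\pi$ until the phase ends, some count $\nu$ reaches a new power of two, or $\|r_t-r_\tau\|_\infty>\epsilon_r:=\sqrt{DV_r/T}$.

### C. The Forecaster

A forecast pair $x$ of rank $k$ predicts $p_t(x)\bar h$ at each of its visits outside the warm-ups. It aggregates candidate corrections to an empirical law. The aggregation is a form of defensive forecasting [18], and indexing candidates by their correction times comes from [19]. Turning forecasts into widths is in the spirit of [20].

Let $n_*$ be the largest power of two not exceeding $n'$, and let $\check p$ be the empirical law of the first $n_*$ samples of the era. A *stage* consists of the visits with the same era and the same $n_*$. With coordinatewise operations, put

$$w=\check p+L/n_*,\quad f_0=\bar h-\check p\bar h,\quad\varphi=\sqrt w\,f_0,\quad\varepsilon=\sqrt{\lambda_k/n_*},\quad\omega=V_p/(N\kappa_k).$$

A *script* $e$ is a finite list of $|e|$ edits, each stamped with a step. It carries vectors $\theta,\vartheta\in\mathbb R^S$ and a slack $\gamma$, which are reset to $(0,0,\infty)$ when a stage begins. An edit does one of the following:

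- (i) add $\pm\varepsilon\varphi/\|\varphi\|_2$ to $\theta$, doing nothing if $\varphi=0$;
- (ii) add $\pm\omega$ to one coordinate of $\vartheta$;
- (iii) set $\gamma$ to a value in $\{2^j/T:0\le j\le L\}\cup\{\infty\}$.

If $Q$ is the number of possible stamped edits, script $e$ starts with capital $\Lambda_e=\frac12(2Q)^{-|e|}$. These capitals sum to $1$ and are never reset.

> **Algorithm 2 (one visit of a forecast pair).**
>
> 1. Each script applies its edits stamped with the current step. It proposes the closed interval $I_e$ with center $\check p\bar h+\langle\theta,\varphi\rangle+\langle\vartheta,f_0\rangle$ and radius $\varepsilon\|\varphi\|_2+\gamma$.
> 2. Let $\chi_e(z)$ be $(\mathrm{Proj}_{I_e}(z)-z)/(4\bar\sigma^2)$, clipped to $[-\frac1{4D},\frac1{4D}]$. Put $F(z)=\sum_e\Lambda_e\chi_e(z)$.
> 3. Forecast a point $\hat y_t\in[0,D]$ such that $F(\hat y_t)(v-\hat y_t)\le0$ for all $v\in[0,D]$.
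> 4. Multiply each $\Lambda_e$ by $1+\chi_e(\hat y_t)(\bar h(s_{t+1})-\hat y_t)$.

Since $F$ is continuous, a zero of $F$ or an endpoint satisfies line 3. The total capital therefore never increases.

## IV. Fundamental Limit under Reactive Drift

### A. Upper Regret Bound of RA-UCRL

**Theorem 1.** *In every reactive environment, RA-UCRL satisfies*

$$\mathbb E\Delta=\tilde O\Big(\sqrt{DT(G+V_r)}+DV_pT/N+N(DS^2A)^3\Big). \tag{3}$$

*In oblivious environments, (3) holds with $G$ replaced by $NSA$ if every pair instead uses $y=\hat p\bar h$ and $b=\bar\sigma\sqrt{L/n}$.*

*Proof.* Assume $W\ge J$, since otherwise (3) is trivial. Write $g_t=g(M_t)$ and $\mathcal B_t=\mathcal B_{M_t}$. Group the epochs into consecutive runs of $2^i$, and let $\delta_t^i$ be the variation of the kernel within the run containing $t$. Put $\delta_t=\delta_t^0$ and

$$\zeta_t=DL\Big(V_p/N+\sum_{1\le 2^i\le S}2^{-i}\delta_t^i\Big),\qquad\text{so that}\quad\sum_t\zeta_t\lesssim L^2DV_pW.$$

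A step is *calm* if the kernel has so far varied by at most $1/(8D)$ in its epoch. It is *regular* if it is calm and comes after the warm-up. Let $\mathcal T$ be the set of regular steps. By Lemmas 1 and 5, and because $D\sqrt{V_pT}\le DV_pT/N+DN$, it suffices to bound $\mathbb E\sum_{\mathcal T}(g_t-r_t(x_t))$.

Let $\mathcal E$ be the event of Appendix A and write $\Sigma[z_t]=\mathbb E[\mathbf 1_{\mathcal E}\sum_{\mathcal T}z_t]$. The number of episodes is at most a deterministic $m$ with $Dm\lesssim DNJ^2L+\sqrt{DV_rT}$.

*Step 1: residuals.* Let $h_t$ be the function chosen for the episode containing $t$, and evaluate all widths and counts at the start of that episode. Lemmas 3 and 4 and inequality (2) give, on $\mathcal E$ and for $t\in\mathcal T$,

$$\mathcal B_th_t(x_t)\ge g_t-O(\xi_t),\qquad\xi_t=\epsilon_r+\zeta_t+D\eta_t+b(x_t)+\beta_{x_t}(h_t-\bar h)+\bar\sigma\phi(x_t). \tag{4}$$

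Here $\eta_t$ and $\phi$ are the forecasting errors defined in (15). Put $Z=\Sigma[\xi_t]+Dm$. Proposition 3 gives $\mathbb E\sum_{\mathcal T}(g_t-r_t(x_t))\lesssim Z$.

Let $\upsilon_t^\ell$ be the sup-distance between $r_t$ and the reward at the start of the current level-$\ell$ block. Then $\sum_{\mathcal T}\upsilon_t^\ell\le\min\{T,2^{1-\ell}WV_r\}$. Comparing the minimizer $\bar h^\ell$ with the bias of $M_t$ and using (11),

$$\mathcal B_t\bar h^\ell(x_t)\le g_t+2\upsilon_t^\ell+1/J+2\zeta_t. \tag{5}$$

*Step 2: variances.* Subtracting (5) from (4) bounds the one-step drift of $h_t-\bar h^\ell$ from below. Apply Proposition 3 to $h_t-\bar h^\ell+D$ and use (12):

$$\Sigma[\sigma_{x_t}(h_t-\bar h^\ell)^2]\lesssim D\big(Z+T/J+\min\{T,2^{-\ell}WV_r\}\big)\qquad(\ell\ge0). \tag{6}$$

By (4), the drift of $h_t$ itself is at least $-1-O(\xi_t)$. The same argument and subadditivity give

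$$\Sigma[\sigma_{x_t}(h_t)^2]+\Sigma[\bar\sigma^2]\lesssim D(Z+T). \tag{7}$$

*Step 3: widths.* Counts at most double during an episode. Hence, over the visits of one pair in one epoch, era or block, the reciprocal of the corresponding count sums to $O(L)$. We combine this with the Cauchy–Schwarz inequality.

- Since $\sum_k\Gamma_k\le J$, (6) at level $\ell_*$ gives
$$\Sigma[\beta_{x_t}(h_t-\bar h)]=\tilde O\big(\sqrt{DNJZ}+\sqrt{DT(N+V_r)}\big).$$

- Suppose $K_c$ pairs are chained, so that $K_c(N+V_r)\le G$. Write $f^\ell=(h_t-\bar h^{\ell-1})-(h_t-\bar h^\ell)$. By (6) and (7),
$$N2^\ell\,\Sigma[\sigma_{x_t}(f^\ell)^2]\lesssim DNJZ+DT(N+V_r).$$
There are at most $N2^\ell$ blocks of level $\ell$. The chained widths therefore contribute $\tilde O(\sqrt{DNJ^2Z}+\sqrt{DTG}+DNJ^2)$.

- Every other pair has at most $1+N/\kappa_k$ eras, and $\lambda_k(1+N/\kappa_k)\le2G_k$. By (7), the terms $\bar\sigma\sqrt{\lambda_kL/n'}$ contribute $\tilde O(\sqrt{D(Z+T)G})$. So do the terms $\bar\sigma\phi$, because Lemma 2 gives $\Sigma[\phi(x_t)^2]=\tilde O(G)$.

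- There are at most $NJ$ phases, each of length at most $4T/(NJ)$. The terms $B_k/\nu$ thus contribute $\tilde O(\sum_k\sqrt{DTG_k/k})$, and by Lemma 2 so do the terms $D\eta_t$. This is $\tilde O(\sqrt{DTG})$, since $\sum_k1/k\le1+\ln(SA)$. The terms $D/\nu$ contribute $\tilde O(DNJ^2)$.

Together,

$$Z=\tilde O\big(\sqrt{DNJ^2Z}+\sqrt{DT(G+V_r)}+DV_pW+DNJ^2\big).$$

Solving for $Z$ proves (3).

*Step 4: oblivious drift.* Let $h^\circ$ be the bias of the true MDP at the start of the current episode. It is one of $T$ vectors fixed in advance, so we may add its concentration to $\mathcal E$. Proposition 2 and (12) then give

$$|(\hat p(x)-p_t(x))h^\circ|\lesssim\sigma_x(h^\circ)\sqrt{L/n}+\zeta_t.$$

By (13) and subadditivity, Lemma 3 holds with $\beta_x(h-h^\circ)$ in place of $\bar\sigma\phi$. Taking $h=h^\circ$ gives Lemma 4 with $\eta_t=0$. Finally, $\mathcal B_th^\circ\le g_t+O(\epsilon_r+\zeta_t)$, so Step 2 gives $\Sigma[\sigma_{x_t}(h_t-h^\circ)^2]\lesssim D(Z+T/J)$. The new term is summed as in the first item of Step 3, and the widths contribute $\tilde O(\sqrt{D(Z+T)NSA})$. ∎

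### B. Lower Regret Bound

From now on, with $S_0$ a large absolute constant, assume

$$S\ge S_0,\qquad A\ge2,\qquad D\ge12\log_2S,\qquad\Gamma(x)\ge3\ \text{ for all }x. \tag{8}$$

**Theorem 2.** *Let $k\le SA$ and $K=\lceil k/5\rceil\ge100$. Let positive integers $d,m,N$ satisfy*

$$(N-1)\sqrt{KdN/(DT)}\le V_p,\qquad N\le T/(DS^2A)^6.$$

*(a) If $d\le\Gamma_k/10$, $\ 10^4\ln K\le m\le\min\{d/16,\sqrt{Kd}/2\}$ and $Nm\le V_r$, then $\mathcal R^{\rm rea}\gtrsim\sqrt{DKmNT}$.*

*(b) If $d=m=1$, then $\mathcal R^{\rm obl}\gtrsim\sqrt{DKNT}$.*

Part (b) is the bound of [2], [9], placed inside a prescribed profile. Part (a) uses nearly uniform successor laws as in [11]. Its rewards exploit what remains uncertain after seeing the data, an idea from Bayesian adaptive data analysis [21].

*Proof.* We prove (a) in Steps 1–4 and (b) at the end. Put

$$D'=D/4,\quad\tau=\lfloor T/(Nm)\rfloor,\quad\epsilon=10^{-2}\sqrt{KD'/\tau},\quad\rho=\sqrt{m/d},\quad\alpha=\epsilon/\rho.$$

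Since $\tau\ge(DS^2A)^5$, we have $\alpha\le1/2$ and $\epsilon\tau\ge240D$.

*Step 1: the MDP.* Some $\lfloor S/4\rfloor$ states contain at least $K$ of the $k$ top-ranked pairs. Call $K$ such pairs *arms*. Make these states and one *toll* state the leaves of a balanced binary tree, whose root we call $o$. Arrange all remaining states in a second balanced binary tree. It has at least $S/5\ge2d$ leaves, and we call $2d$ of them *outcomes* $(i,\pm)$, $i\le d$.

Inside a tree, the actions move deterministically to the children. Given parameters $\theta_{j,i}\in[-1,1]$, the leaves behave as follows.

- Arm $j$ stays put with probability $1-1/D'$ and moves to $(i,\pm)$ with probability $(1\pm\alpha\theta_{j,i})/(2dD')$.
- The toll state moves to the root of the second tree with probability $1/D'$, and each outcome moves to $o$ with probability $1/D'$. Otherwise they stay put.
- Every other action at a leaf moves to $o$.

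The profile is respected, and the diameter is at most $3D'+3\log_2S\le D$. Given $q\in\{\pm1\}^d$, the reward is $0$ at the toll, $(1\pm q_i)/2$ at $(i,\pm)$, and $1/2$ elsewhere.

Define $\Phi=0$ on the first tree, $\Phi(i,\pm)=\pm q_iD'/2$, and $\Phi=D'/2$ on the rest of the second tree. Direct substitution gives

$$\mathcal B_M\Phi(\text{arm }j)=\tfrac12+z_j,\qquad z_j=\frac{\alpha\langle q,\theta_j\rangle}{2d},$$

and $\mathcal B_M\Phi\le1/2$ at every other pair. Among the other pairs, equality holds in the first tree and at the outcomes. A policy cycling through arm $j$ plays it at least a third of the time. A policy cycling through the toll and an outcome of reward $1$ has gain $1/2$. Hence $g(M)\ge1/2+z_j/3$ for every $j$.

We keep the MDP fixed during each of $Nm$ *rounds* of length $\tau$, and retain the last MDP in any leftover steps. Let $T_j$ count the plays of arm $j$ in a round, and let $I$ be any random arm. By Proposition 1 and telescoping $\Phi$, the round contributes at least

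$$\frac\tau3\,\mathbb Ez_I-\mathbb E\sum_jT_jz_j-2D \tag{9}$$

to the expected regret. The leftover steps contribute at least $-2D$.

*Step 2: the drift.* Group the rounds into $N$ epochs of $m$ rounds. At the start of each epoch, draw all $\theta_{j,i}$ as independent uniform signs.

At the start of a round, let $\mathcal H$ be the observed history together with the indices $I$ of all earlier rounds, and put $\bar\theta=\mathbb E[\theta\mid\mathcal H]$. Draw a uniform arm $I$. Then draw the signs $q_i$ independently, with

$$\mathbb E[q_i\mid\theta,I,\mathcal H]=\rho(\theta_{I,i}-\bar\theta_{I,i}).$$

The reward variation is at most $Nm\le V_r$, and the kernel variation is at most $2(N-1)\alpha/D'\le V_p$.

Each observed jump and each earlier $q_i$ contributes a likelihood factor that involves only one coordinate of $\theta$. So the coordinates of $\theta$ are independent given $\mathcal H$. Averaging over $\theta_I$ shows that, given $\mathcal H$, the vector $q$ is uniform and independent of $I$ and $(\theta_j)_{j\ne I}$. In particular, the new reward says nothing about $I$.

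*Step 3: arm $I$ is better than the others.* Within an epoch, follow the posterior means in the filtration that reveals $I$ at the start of each round. They are martingales starting at $0$. Revealing $q_i$ moves the mean of $\theta_{I,i}$ with conditional variance at most $\rho^2$. A jump from arm $j$ to $(i,\pm)$ moves the current mean $\mu$ of $\theta_{j,i}$ with conditional variance $\alpha^2(1-\mu^2)^2/(1-\alpha^2\mu^2)\le\alpha^2$.

An epoch contains at most $m\tau/D'$ jumps in expectation. Therefore, at the start of every round,

$$\frac1{Kd}\sum_{j,i}\mathbb E\bar\theta_{j,i}^2\le\frac{m\rho^2}K+\frac{\alpha^2m\tau}{KdD'}=\frac{m^2}{Kd}+10^{-4}\le\frac12.$$

Now $\mathbb E[z_I\mid\theta,I,\mathcal H]=\frac\epsilon{2d}\sum_i(1-\theta_{I,i}\bar\theta_{I,i})$. This quantity is at most $\epsilon$, and the last display gives $\mathbb Ez_I\ge\epsilon/4$.

The conditional standard deviation of $z_I$ is at most $\alpha/(2\sqrt d)$. By Step 2 and the sub-Gaussian maximal inequality, $\mathbb E\max_{j\ne I}(z_j)_+\le\alpha\sqrt{\ln K/(2d)}$. Since $\alpha/\sqrt d=\epsilon/\sqrt m$,

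$$\mathbb E\sum_jT_jz_j\le\epsilon\,\mathbb ET_I+2\epsilon\tau\sqrt{\ln K/m}\le\epsilon\,\mathbb ET_I+0.02\,\epsilon\tau. \tag{10}$$

*Step 4: the agent rarely plays $I$.* Fix $(\mathcal H,q)$. Let $P_j$ be the law of the round given $I=j$. Let $P_0$ be its law with the same $q$ when $\theta$ is drawn from its law given $\mathcal H$ alone.

The two priors on $\theta$ are product measures. They differ only at arm $j$, where each log-odds is shifted by at most $2\rho/(1-2\rho)\le4\rho$. Observations add the same amount to both log-odds. The mean of a sign is the hyperbolic tangent of half its log-odds, so the two posterior means always differ by at most $2\rho$.

Bounding relative entropy by $\chi^2$, each play of arm $j$ contributes at most $4\alpha^2\rho^2/((1-\alpha)D')\le8\epsilon^2/D'$ to $\mathrm{KL}(P_0\|P_j)$. Other plays contribute nothing. Since $I$ is uniform given $(\mathcal H,q)$, the inequalities of Pinsker and Jensen give

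$$\mathbb ET_I\le\frac\tau K+\tau\sqrt{\frac{4\epsilon^2\tau}{KD'}}\le0.03\,\tau.$$

So (9) is at least $\epsilon\tau/30-2D$. Summing over the rounds gives $\mathbb E\Delta\gtrsim Nm\epsilon\tau\gtrsim\sqrt{DKmNT}$.

For (b), fix $q=1$. In each round draw a fresh uniform $I$ and set $\theta_j=\mathbf 1\{j=I\}$. Then $z_I=\epsilon/2$ and the other $z_j$ vanish. The relative entropy bound of Step 4 holds with $P_0$ given by $\theta=0$, and the conclusion follows as before. This environment is a mixture of oblivious ones. ∎

### C. The Minimax Regret

**Theorem 3.** *Assume (8) and $T\ge(DS^2A)^{10}(1+V_r+V_p)$. Then*

$$\mathcal R^{\rm obl}=\tilde\Theta(R_0),\qquad\mathcal R^{\rm rea}=\tilde\Theta\Big(\max_{0\le k\le SA}R_k\Big).$$

*Proof.* Every $N$ used below is at most $1+(DV_p^2T)^{1/3}\le T/(DS^2A)^6$.

*Upper bounds.* Put $R=\max_{k\ge0}R_k$ and $N=\max\{1,\lceil DV_pT/R\rceil\}$. Then $DV_pT/N\le R$ and

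$$DTSAN\le DTSA+D^2SAV_pT^2/R\le2R^2.$$

If $R_k$ equals the first entry of its minimum, then $DTk(N+V_r)\le3R^2$. If it equals the second, then

$$DTk(\lambda_k+N\mu_k)\le2DTk\lambda_k+D^2k\mu_kV_pT^2/R\le3R^2.$$

In both cases $DTG_k\le3R^2/k$, so $DTG=\tilde O(R^2)$. Also $N(DS^2A)^3\le\sqrt{NT}\lesssim R$, and Theorem 1 gives $\mathcal R^{\rm rea}=\tilde O(R)$. The same choice with $R=R_0$ handles the oblivious case.

*Lower bounds.* Write $N_p=\max\{1,\lfloor(DTV_p^2/(Kd))^{1/3}\rfloor\}$. Every $N\le N_p$ satisfies the condition on $V_p$ in Theorem 2. Theorem 2(b) with $k=SA$ and $N=N_p$, combined with Lemma 6, gives $\mathcal R^{\rm rea}\ge\mathcal R^{\rm obl}\gtrsim R_0$.

Fix $k\ge1$, and put $K=\lceil k/5\rceil$ and $m=\lfloor\min\{\lambda_k/160,V_r\}\rfloor$. If $K<100$ or $m<10^4\ln K$, then $R_k\lesssim R_0\sqrt{\ln(SA)}$ and there is nothing more to prove. Otherwise Theorem 2(a) applies with

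$$d=\max\{16m,\lceil4m^2/K\rceil\}\le\Gamma_k/10,\qquad N=\min\{\lfloor V_r/m\rfloor,N_p\}.$$

If $N=\lfloor V_r/m\rfloor$, it gives $\mathcal R^{\rm rea}\gtrsim\sqrt{DkV_rT}\ge R_k$. If not, then $N=N_p$ and $V_r\ge2m$, so $m\gtrsim\lambda_k$. In that case

$$\mathcal R^{\rm rea}\gtrsim\sqrt{DKmT}+\big(D^2K\sqrt{m^3/d}\;V_p\big)^{1/3}T^{2/3}\gtrsim R_k,$$

because $\sqrt{m^3/d}\gtrsim\min\{\lambda_k,\sqrt{k\lambda_k}\}=\mu_k$. ∎

## V. Discussions

**A common branching number.** If $\Gamma(x)\equiv\Gamma$, the largest $R_k$ with $k\ge1$ is $R_{SA}$, which is the expression in the abstract. When $V_p=0$, the two rates are

$$\mathcal R^{\rm obl}=\tilde\Theta\big(\sqrt{DT(SA+V_r)}\big),\qquad\mathcal R^{\rm rea}=\tilde\Theta\Big(\sqrt{DT\big(SA\min\{\Gamma,1+V_r\}+V_r\big)}\Big).$$

Thus reward variation of order $\Gamma$ is necessary and sufficient to force the full factor $\sqrt\Gamma$. This quantifies the effect found in [10]. When the kernel also drifts, reactive rewards can multiply the transition term $(D^2SAV_p)^{1/3}T^{2/3}$ by $\Gamma^{1/3}$, and by no more.

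**Uneven profiles.** Let $A=2$, give $S^{2/3}$ pairs the branching number $S$, and give the others $3$. Then $\sum_x\Gamma(x)$ has order $S^{5/3}$. The quantities that replace it in the $\sqrt T$ and $T^{2/3}$ terms are $\max_kk\lambda_k\asymp S^{3/2}$ and $\max_kk\mu_k\asymp S^{17/12}$. These differ, so the optimal rate does not follow from the fixed-kernel rate by the usual restart calculation. RA-UCRL gains the difference by keeping samples for $\kappa_k$ epochs and correcting them for drift.

**Sampled rewards.** In [1] the agent sees only a sample in $[0,1]$ with mean $r_t(x_t)$. Our lower bounds still apply, because an agent who sees $r_t$ can simulate the samples. Our upper bound also transfers, because optimistic reward estimates are themselves a reactive reward sequence.

**Corollary 1.** *With sampled rewards and the assumptions of Theorem 3, the following expected regret is attainable in every reactive environment:*

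$$\tilde O\Big(\sqrt{DT\textstyle\sum_k\lambda_k}+\big(DSAV_r+D^2V_p\sum_k\mu_k\big)^{1/3}T^{2/3}\Big).$$

*Proof.* Cut time into windows of $j$ steps. Let $\tilde r_t(x)$ be the minimum of $1$ and all values of "empirical mean $+\sqrt{L/\text{count}}$" computed for $x$ so far in the window. Each coordinate is non-increasing within a window, so $\tilde r$ has variation at most $(SA+1)\lceil T/j\rceil$.

By Azuma's inequality, the expected regret for $r$ exceeds that for $\tilde r$ by at most $2jV_r+\tilde O(\sqrt{SAT\lceil T/j\rceil})$. Apply Theorem 1 to $\tilde r$, using $G_k\le\lambda_k+N\mu_k$ and

$$j=\min\{T,\lceil(DSAT^2/V_r^2)^{1/3}\rceil\},\qquad N=\max\{1,\lceil(DV_p^2T/\textstyle\sum_k\mu_k)^{1/3}\rceil\}.\qquad∎$$

Since $\sum_k\mu_k\le\Gamma SA$ for $\Gamma=\Gamma_1$, this improves the $T^{2/3}$ term stated in [1] by a factor of at least $D^{1/3}(\Gamma SA)^{1/6}$, although it uses knowledge of $D$ and of the profile. We do not claim that Corollary 1 is tight.

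## VI. Conclusion

With revealed rewards and slow drift, the branching numbers affect the minimax regret only when the exogenous drift can react to the endogenous noise. Theorem 3 gives their effect for all profiles satisfying (8) and both budgets. The result is statistical: RA-UCRL is not computationally efficient, it uses the problem parameters, and we have not optimized the polynomial threshold on $T$.

## Appendix

### A. The Good Event and the Warm-Up

Fix a pair $x$ and a starting step. Let $\hat p$ be the empirical law of the next $n$ transitions out of $x$, and let $\bar p$ be the average of the kernels that generated them. The event $\mathcal E$ consists of the following bounds, for all pairs, starting steps and $n$.

- **(E1)** Coordinatewise, $|\hat p-\bar p|\lesssim\sqrt{\bar pL/n}+L/n$.
- **(E2)** If a level-$\ell$ block begins at the starting step, then $|(\hat p-\bar p)f^\ell|\lesssim\sqrt{vL/n}+DL/n$, where $v$ is the largest variance of $f^\ell$ under those kernels.
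- **(E3)** The rounding bounds (14) hold.

The function $f^\ell$ is determined when its block begins. So Proposition 2 and a union bound give $\mathbb P(\mathcal E^c)\le(DSAT)^{-10}$. The sums to which we apply Proposition 3 are $O(D^2T)$, and $\mathcal E^c$ contributes $O(1)$ to their expectations.

**Lemma 1.** *On $\mathcal E$, every pair known at step $t$ satisfies*

$$\|\tilde p(x)-p_t(x)\|_1\le\frac1{8DJ}+\delta_t,\quad\text{and}\quad\|\tilde p(x)-p_t(x)\|_1\le\frac1{4D}\ \text{ if $t$ is calm}. \tag{11}$$

*After the warm-up, every $f$ with $sp(f)\le3D$ satisfies*

$$\sigma_x(f)^2\lesssim\mathbb V_{p_t(x)}(f)+D/J+D^2\delta_t,\qquad\mathbb V_{p_t(x)}(f)\lesssim\sigma_x(f)^2+D^2\delta_t, \tag{12}$$

$$|(\hat p(x)-p_t(x))f|\le\beta_x(f)+O(D\delta_t). \tag{13}$$

*The expected number of non-regular steps is $O(DV_pW+NL(DJ)^3)$.*

*Proof.* Summing (E1) at $n=n_0$ gives (11), and (1) then gives (12).

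For (13), (E1) implies $|\hat p-p_t|\lesssim\sqrt{p_tL/n}+|\bar p-p_t|+L/n$. Multiply by $|f-p_tf|$, sum, and apply Cauchy–Schwarz on the support of $p_t$:

$$|(\hat p-p_t)f|\lesssim\sqrt{\Gamma(x)L\,\mathbb V_{p_t}(f)/n}+D\delta_t+DSL/n.$$

Now use (12), the inequality $\sqrt{\delta_tSL/n}\le\delta_t+SL/n$, and $DSL/n\le\sqrt{DL/(Jn)}$, which holds for $n\ge n_0$.

At most $8DV_p$ epochs contain a step that is not calm. At a calm step on $\mathcal E$, the warm-up problem is feasible: by (11), one may take $h$ to be $D$ minus the minimal expected time to reach a state with an unknown action. Again by (11), the chosen $h$ has true drift at least $1/4$ at fully known states.

The other warm-up steps number at most $SAn_0$ and have drift at least $-D$. Since $h$ changes at most $SA$ times, Proposition 3 bounds the expected number of calm warm-up steps per epoch by $O(DSAn_0)=O(L(DJ)^3)$. ∎

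### B. Accuracy of the Forecaster

**Lemma 2.** *For a forecast pair $x$ of rank $k$, there are variables $e_t\ge0$, attached to its visits, with $\mathbb E\sum_te_t\lesssim L^3G_k/k$. On $\mathcal E$, at every regular visit,*

$$|\hat y_t-p_t(x)\bar h|\lesssim\bar\sigma\sqrt{\lambda_kL/n'}+\zeta_t+\bar\sigma\sqrt{e_t}+De_t.$$

*Proof.* We build one script online, for the analysis only, using the true kernels. It is *active* at the regular visits that precede any violation of (E1). At other visits it has $\gamma=\infty$. Write $\kappa=\kappa_k$, and let $\delta'$ be the variation of the kernel in the current era. Then $D\delta'/\kappa\le\zeta_t$.

*Decomposition.* Fix a stage, and let $\bar p$ be the average of the kernels behind $\check p$. By (E1), $\bar p\lesssim w$ and $|\bar p-\check p|\lesssim\sqrt{wL/n_*}$. Define $u=(\bar p-\check p)/\sqrt w$ on the support of the era's first kernel at $x$, and $u=0$ elsewhere. Then $\|u\|_2^2\lesssim\Gamma_kL/n_*$. The mass of $\bar p$ off that support is at most $\delta'$, so

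$$p_t(x)\bar h=\check p\bar h+\langle u,\varphi\rangle+\langle p_t(x)-\bar p,f_0\rangle+\mathrm{rem},\qquad|\mathrm{rem}|\lesssim D\sqrt{S\delta'L/n_*}+DSL/n_*.$$

*Edits of kind (i).* While $|\langle u-\theta,\varphi\rangle|>\varepsilon\|\varphi\|_2$, edit $\theta$ with the sign of this inner product. Each such perceptron step lowers $\|u-\theta\|_2^2$ by at least $\varepsilon^2$. There are thus $O(L\Gamma_k/\lambda_k)=O(L\kappa^2)$ of them per stage.

*Edits of kind (ii).* These use Maurey's sampling argument, and are not needed if $V_p=0$. At an active visit, take the change of $p_t(x)-\bar p$ since the previous active visit of the stage, or the whole vector at the first one. Round each coordinate without bias to an adjacent multiple of $\omega$, using independent auxiliary randomness, and add the result to $\vartheta$.

The changes have total $\ell_1$ length at most $2\delta'$, so given the interaction the stage has at most $2\delta'/\omega$ such edits in expectation. The interaction does not depend on the auxiliary randomness. Conditionally on it, the rounding errors are independent and bounded by $\omega$, with total variance at most $2\omega\delta'$. Proposition 2 gives, with the probability required for (E3),

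$$|\langle p_t(x)-\bar p-\vartheta,f_0\rangle|\lesssim D\sqrt{\omega\delta'L}+D\omega L\lesssim D\delta'/\kappa+DLV_p/N\lesssim\zeta_t. \tag{14}$$

*Edits of kind (iii).* Within the intersection of a stage and an epoch, let $\gamma$ be the least grid value that dominates all values of $|\langle p_t(x)-\bar p-\vartheta,f_0\rangle+\mathrm{rem}|$ so far. This takes $O(L)$ edits per intersection. It ensures that the script's interval $I$ always contains $p_t(x)\bar h$.

*Length of the script.* There are at most $1+N/\kappa$ eras, each with $O(L)$ stages. The expected number of edits is therefore $O(L^2(\kappa^2+N\kappa))=O(L^2G_k/k)$.

*Length of the interval.* By (E1) and (1), $\|\varphi\|_2^2\lesssim\bar\sigma^2+D^2\delta'$. Since $\kappa\le S$ and $n_*\ge n_0/2$,

$$D\sqrt{S\delta'L/n_*}+DSL/n_*\lesssim D\delta'/\kappa+DS^2L/n_*\lesssim\zeta_t+\sqrt{DL/n_*}.$$

Together with (14), this shows that on $\mathcal E$, at regular visits, $I$ has length $O(\bar\sigma\sqrt{\lambda_kL/n'}+\zeta_t)$.

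*Capital.* Let $d_t=\mathrm{dist}(\hat y_t,I)$ and $e_t=\min\{d_t^2/\bar\sigma^2,d_t/D\}$, so that $d_t\le\bar\sigma\sqrt{e_t}+De_t$. This proves the displayed bound of the lemma, and it remains to bound $\mathbb E\sum e_t$.

Put $z=p_t(x)\bar h-\hat y_t$. The script's stake $\chi$ vanishes at inactive visits. At active visits it is zero or has the sign of $z$, and

$$|\chi|=\tfrac14\min\{d_t/\bar\sigma^2,1/D\},\qquad d_t\le|z|\le D.$$

Also $\mathbb V_{p_t(x)}(\bar h)\le\bar\sigma^2$ by (1) and (11). Since $\ln(1+v)\ge v-v^2$ for $|v|\le1/4$, the conditional expected growth of the script's log-capital is at least

$$|\chi||z|-\chi^2(\bar\sigma^2+z^2)\ge|\chi||z|/2\ge e_t/8.$$

The interval at step $t$ depends only on edits stamped up to $t$, so these are the increments of the completed script $e$. Its final capital is at most $1$, and its initial log-capital is at least $-O(L(1+|e|))$. Hence $\mathbb E\sum e_t\lesssim L(1+\mathbb E|e|)\lesssim L^3G_k/k$. ∎

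### C. Accuracy and Optimism of the Planner

For a forecast pair, let $X_t(x)$ be the sum of its variables $e_{t'}$ over the phase containing $t$. For other pairs put $X_t(x)=0$. With $k(x)$ the rank of $x$, define

$$\phi(x)=\min\Big\{\sqrt{X_t(x)/\nu},\ \sqrt{\Gamma(x)L/n}\Big\},\qquad\eta_t=\sum_x\frac{X_t(x)}{B_{k(x)}}. \tag{15}$$

**Lemma 3.** *On $\mathcal E$, at every regular step, for all $x$ and $h\in[0,2D]^S$,*

$$|y(x)+\hat p(x)(h-\bar h)-p_t(x)h|\lesssim b(x)+\beta_x(h-\bar h)+\bar\sigma\phi(x)+\zeta_t.$$

*The implied constant does not depend on $C_2$.*

*Proof.* By (13), it suffices to bound $|y-p_t\bar h|$. For plug-in pairs, use (13) again. For chained pairs, (E2) and (12) give

$$|(\hat p_\ell-p_t)f^\ell|\lesssim\sigma_x(f^\ell)\sqrt{L/\nu_\ell}+DL/\nu_\ell+D\delta_t,$$

and we sum over $\ell$.

For forecast pairs, average Lemma 2 over the visits so far in the phase. Their era counts are consecutive integers just below $n'$, so their inverse square roots average to $O(1/\sqrt{n'})$. The average forecast therefore has error

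$$O\Big(b+\zeta_t+\bar\sigma\sqrt{X_t/\nu}+DX_t/\nu\Big).$$

The term $D/\nu$ in $b$ covers the case of no visits. By (13), the projection increases the error by at most $O(\zeta_t)$, and it also bounds the error by $O(\bar\sigma\sqrt{\Gamma(x)L/n}+\zeta_t)$.

If $X_t/\nu\ge\Gamma(x)L/n$, use the latter bound. Otherwise $X_t/\nu\le1/D$, so $DX_t/\nu\le\bar\sigma\sqrt{X_t/\nu}$, and the former bound suffices. ∎

**Lemma 4.** *On $\mathcal E$, an episode starting at a regular step $t$ has $\hat g\ge g_t-O(D\eta_t+\zeta_t)$.*

*Proof.* Use $\bar\sigma\le(\sigma_x(h)+\sqrt D)+\sigma_x(h-\bar h)$, and pair the two summands with the two entries of the minimum in (15). By the arithmetic–geometric mean inequality, (1) and (11), forecast pairs satisfy

$$\bar\sigma\phi\lesssim B_k/\nu+\eta_t\big(\mathbb V_{p_t(x)}(h)+D\big)+\beta_x(h-\bar h).$$

For large $C_2$, Lemma 3 therefore gives an $\eta=O(\eta_t)$ such that, for all $x$ and $h$,

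$$U(x,h)\ge p_t(x)h-\eta\big(\mathbb V_{p_t(x)}(h)+D\big)-O(\zeta_t).$$

If $\eta D>1/8$, the choice $h=0$ gives $\hat g\ge g_t-9\eta D-O(\zeta_t)$.

Otherwise take $h=\psi(h^*)$, where $h^*$ is the bias of $M_t$ and $\psi(v)=v+4\eta v^2$. On $[0,D]$ we have $1\le\psi'\le1+8\eta D\le2$. Hence $h\in[0,2D]^S$ and $\mathbb V_p(h)\le4\mathbb V_p(h^*)$ for every law $p$, and

$$ph-\eta\mathbb V_p(h)=\psi(ph^*)+4\eta\mathbb V_p(h^*)-\eta\mathbb V_p(h)\ge\psi(ph^*).$$

For an action that is greedy for $h^*$, we have $p_t(x)h^*-h^*(s)=g_t-r_t(x)\in[-1,1]$. Thus $\psi(p_t(x)h^*)-h(s)\ge g_t-r_t(x)-8\eta D$, and again $\hat g\ge g_t-9\eta D-O(\zeta_t)$. ∎

### D. Relation between the $T$-Step Value and the Optimal Gains

A bound of the following form appears in [7].

**Lemma 5.** $v^{*,T}(s_1)\le\sum_tg_t+O\big(D+\sqrt{D(V_r+DV_p)T}\big)$.

*Proof.* Cut time into intervals of length $j$. In each interval, telescope the bias of its first MDP and use (2). Every policy earns at most $\sum_tg_t+2(j-1)(V_r+DV_p)+D\lceil T/j\rceil$ in expectation. Optimize over $j$. ∎

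**Lemma 6.** *Under (8) and $T\ge DV_r$, we have $\mathcal R^{\rm obl}\ge\Omega(\sqrt{DV_rT})-O(D)$.*

*Proof.* Assume $V_r>0$, and put $D'=D/4$, $\tau=\lceil\sqrt{DT/V_r}\rceil$ and $\epsilon=D'/(8\tau)\le1/8$.

Two states are *rooms*. Staying in room $0$ pays $1/2$. Staying in room $1$ pays $1/2+\epsilon q$, where the uniform sign $q$ is redrawn every $\tau$ steps. Every other action in a room pays $0$, and with probability $1/D'$ it moves to the root of a balanced binary tree on the remaining states. The tree pays $0$, and each leaf has an action leading to each room. The diameter is at most $D$, and the reward variation is at most $2\epsilon T/\tau\le V_r$.

Let $j$ be the number of steps left under the current sign, including the present one. Give room $0$ potential $0$, room $1$ potential $\epsilon qj$, and the tree potential $D'/4$. A fresh sign has mean zero, so reward plus expected change of potential equals $1/2$ for staying in either room. It is at most $1/4+\epsilon+\epsilon\tau/D'\le1/2$ for trying to leave, and at most $0$ in the tree. Every agent therefore earns at most $T/2+D$ in expectation.

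Now cut time into groups of $96$ consecutive signs. A policy that knows the sequence can go to room $1$ during the groups whose signs are all positive, and to room $0$ otherwise. Each trip costs at most $D$, so each such group gains at least $96\epsilon\tau-2D=D$. Hence

$$\mathbb E\,v^{*,T}(s_1)\ge T/2+2^{-96}D\lfloor T/(96\tau)\rfloor-D,$$

which proves the claim. ∎
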